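# Optimal Moduli of Well-Posedness for Set Optimization Using Coradiant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which rates of well-posedness can be guaranteed in set optimization. The image space $\mathbb R^m$, $m\ge2$, is ordered by a closed, pointed, possibly nonconvex coradiant set $D$ with $0\in D$ and $D+D\subseteq D$. The feasible set is compact, and the objective map is upper semicontinuous with compact values. We prove that every such problem has minimal solutions at which the excess scalarization satisfies a Hölder error bound in the image space, and that their values are dense among the minimal values. The critical order is $m+1-a$, where $a\in[0,1]$ measures the thickness of $D$ at the origin. For a class of ordering sets containing all semialgebraic ones, we characterize the doubling moduli that can be guaranteed. When such a set has a cusp, the criterion is the boundedness of an integral over the intervals $[r^2,r]$. In that case a Lipschitz scalarization increasing with the given modulus exists exactly when the same integral converges over $(0,1]$, which is a strictly stronger condition.

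2020 *Mathematics Subject Classification.* Primary 49J53; Secondary 49K40, 90C29

*Keywords.* Set optimization, Coradiant set, Scalarization, Well-posedness, Error bound

## 1. Introduction

In set optimization, as proposed by Kuroiwa [1], the values of a set-valued objective map are compared by an order relation among sets. A minimal solution is well-posed if the points that are almost as good as it are necessarily close to it. Rates for this closeness determine how approximate solutions converge and how solutions react to errors in the data.

Zhang et al. [2], Gutiérrez et al. [3] and Long et al. [4] reduced several kinds of well-posedness of set optimization problems to that of scalar problems. Khoshkhabar-amiranloo and Khorram [5, 6] introduced a scalarization by the Hausdorff excess and applied it to Levitin–Polyak (LP) well-posedness. Yao and Li [7] extended this approach from convex cones to coradiant sets $D$ with $D+D\subseteq D$, which need not be convex. Peng et al. [8] recently treated parametric problems ordered by improvement sets. These results are qualitative. Moreover, the scalar problem used in [6, 7] to characterize well-posedness at a solution is built from that solution.

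For single-valued objectives there is a quantitative theory. Starting from Geoffrion's bounded trade-offs [9], it leads to the super efficient points of Borwein and Zhuang [10], which satisfy a linear error bound. For a compact subset of $\mathbb R^m$ and a closed pointed convex cone, they are dense among the efficient points. For sets, Huerga et al. [11] studied proper minimality, and Ha [12] gave conditions for a given point to be strictly efficient. To our knowledge, the literature does not determine which rate is achieved by some solution of every set optimization problem.

We study this question for the orders and the scalarization of [7] in $\mathbb R^m$, $m\ge2$, with $0\in D$. Call a doubling modulus $\psi$ *attainable* if every upper semicontinuous compact-valued map $F$ on a compact set $M$ admits $\bar x\in M$ and $c>0$ such that
$$\sup_{y\in F(\bar x)}d(y,F(x)+D)\ \ge\ c\,\psi\big(H(F(x),F(\bar x))\big)\qquad\forall x\in M.$$
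Here $H(A,B)$ is the Hausdorff distance between $A+D$ and $B+D$. Let $h(r)$ be the least norm of the centre of a ball of radius $r$ contained in $D$, truncated at $1$. Put $a=\liminf_{r\downarrow0}\log h(r)/\log r$. We prove the following.

- For every $D$, the modulus $r^q$ is attainable if $q>m+1-a$ and is not attainable if $q<m+1-a$.
- If $D$ is semialgebraic and $a\in\{0,1\}$, then $\psi$ is attainable iff $\psi(r)=O(r^{m+1-a})$.
- If $D$ is semialgebraic and $0<a<1$, or more generally cuspidal in the sense of Definition 2.5, then $\psi$ is attainable iff
$$\sup_{0<r<1}\int_{r^2}^{r}\frac{\psi(s)h(s)}{s^{m+2}}\,ds<\infty .$$
For the same sets, a Lipschitz scalarization that increases with modulus $\psi$ exists iff this integral converges over $(0,1]$.

Thus, for a semialgebraic cusp, the critical power fails, while the rate $r^{m+1-a}/\log(1/r)$ can be guaranteed. No Lipschitz scalarization increases at that rate. In all the positive results, the solutions are found by a scalarization chosen before the problem, given only a bound on its values.

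Section 2 describes the local geometry of coradiant sets, and Section 3 introduces moduli of well-posedness. The scalarization is constructed in Section 4 and the counterexamples in Section 5. Section 6 combines them into the main theorems.

## 2. Preliminaries

Let $m\ge2$ and let $|\cdot|$ be the Euclidean norm of $\mathbb R^m$. We write $\bar N_r(y)$ for a closed ball, $\bar N_r:=\bar N_r(0)$, and $\operatorname{vol}$ for Lebesgue measure. Let $\mathcal K$ be the family of nonempty compact subsets of $\mathbb R^m$, and let $\mathcal K_R$ consist of those contained in $\bar N_R$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $D$, on the modulus $\psi$ and on the radii $R,\varepsilon$ fixed below. The notation $u\asymp v$ means $cv\le u\le Cv$.

**Definition 2.1.** A set $D$ is *coradiant* if $tD\subseteq D$ for all $t\ge1$.

Throughout, $D\subseteq\mathbb R^m$ is a closed coradiant set such that
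$$D+D\subseteq D,\qquad D\cap(-D)=\{0\}.$$
For $A,B\in\mathcal K$, write $B\le^lA$ if $A\subseteq B+D$, and put
$$u_A(y):=d(y,A+D),\qquad \rho(A,B):=\max_{y\in A}u_B(y),\qquad H(A,B):=\max\{\rho(A,B),\rho(B,A)\}.$$
So $\rho(A,B)$ is the scalarization $\rho_A^l(B)$ of [7]. When $A$ is replaced by $B$, we call $\rho(A,B)$ the *loss* and $\rho(B,A)$ the *gain*. Since $B+D$ is closed, $B\le^lA$ iff the loss is zero.

**Lemma 2.2.** *For $A,B,E\in\mathcal K$ we have $u_B\le u_A+\rho(A,B)$ and $\rho(E,B)\le\rho(E,A)+\rho(A,B)$.*

*Proof.* From $D+D\subseteq D$ we get $u_B(y+d)\le u_B(y)$ for $d\in D$. Hence $u_B\le\rho(A,B)$ on $A+D$. The first inequality follows because $u_B$ is $1$-Lipschitz. Maximizing it over $E$ gives the second. □

In particular, $H(A,B)$ is the Hausdorff distance between $A+D$ and $B+D$.

**Remark 2.3.** The ordering sets of [7] need not contain $0$. However, the characterizations of well-posedness there assume $\rho(F(\bar x),F(\bar x))=0$, and for compact values this forces $0\in D$. Indeed, $A\subseteq A+D$ yields points $y_k\in A$ with $y_k-y_l\in D$ for $k<l$, and compactness gives $0\in D$. If an ordering set $D$ of [7] omits $0$, our results apply to $D\cup\{0\}$.

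For $r\ge0$ define
$$h(r):=\min\big\{1,\ \inf\{|y|:\bar N_r(y)\subseteq D\}\big\},\qquad \inf\emptyset=+\infty.$$
The set $W:=\{v:tv\in D\ \forall t\ge0\}$ is a closed pointed convex cone. So every nonzero subspace containing $W$ contains a unit vector $e$ with $\langle e,v\rangle>0$ for all $v\in W\setminus\{0\}$.

**Lemma 2.4.** *The following statements hold.*

(i) *$h$ is nondecreasing, $h(r)\ge\min\{r,1\}$, and $h(tr)\le t\,h(r)$ for $t\ge1$.*

(ii) *For each $r>0$ there is a unit vector $n$ such that $|\langle n,d\rangle|\le r$ for all $d\in D$ with $|d|\le h(r)/(3m)$.*

(iii) *For each $e$ as above there are $c_0,s_0\in(0,1]$ such that $\langle e,d\rangle\ge c_0|d|$ for all $d\in D\cap\bar N_{s_0}$.*

*Proof.* (i) This follows from $0\notin\operatorname{int}D$ and coradiance.

(ii) Let $s=h(r)/(3m)$. The claim is clear if $D\cap\bar N_s$ does not span $\mathbb R^m$. Otherwise, as in Auerbach's lemma, choose $d_1,\dots,d_m$ in this set with maximal absolute determinant. By Cramer's rule,
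$$D\cap\bar N_s\subseteq P:=\Big\{\sum t_id_i:|t_i|\le1\Big\}.$$
By coradiance and additivity, $2\sum d_i+P\subseteq D$. Since $|2\sum d_i|<h(r)$, the symmetric convex set $P$ does not contain $\bar N_r$. Separation gives $n$.

(iii) Otherwise there are nonzero $d_k\in D$ with $d_k\to0$, $d_k/|d_k|\to v$ and $\langle e,v\rangle\le0$. For each $t>0$ we eventually have $td_k/|d_k|\in D$. Hence $v\in W\setminus\{0\}$, a contradiction. □

**Definition 2.5.** The set $D$ is *conical* if $h(r)\asymp r$ on $(0,1]$, and *flat* if $h(r)\asymp1$ on $(0,1]$. It is *cuspidal* if there are $\gamma>0$ and a unit vector $n$ such that
$$c\,t^{\gamma}\le \frac{h(tr)}{h(r)}\le C\,t^{1-\gamma}\qquad(0<r\le tr\le1),\tag{1}$$
$$h(|\langle n,d\rangle|)\le C|d|\qquad(d\in D).\tag{2}$$

Condition (2) says that one direction in which $D$ is thinnest serves at all scales. If $0$ is isolated in $D$, then $D$ is flat.

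**Proposition 2.6.** *If $D$ is semialgebraic, then $h(r)\asymp r^a$ on $(0,1]$ for some $a\in[0,1]$. The set $D$ is flat if $a=0$, conical if $a=1$, and cuspidal otherwise.*

*Proof.* We use the following fact [13]: as $s\downarrow0$, a semialgebraic function is either eventually zero or asymptotic to a nonzero multiple of a rational power of $s$.

Suppose that $D$ is not flat. Then $D\cap\bar N_s$ has interior points for each $s>0$. So, for $n\ne0$,
$$w_n(s):=\max\{|\langle n,d\rangle|:d\in D\cap\bar N_s\}\sim c_ns^{\nu(n)},\qquad c_n>0,\quad \nu(n)\ge1.$$
The sets $\{n:w_n(s)=O(s^\nu)\}$ form a chain of subspaces. Choose a basis $n_1,\dots,n_m$ of unit vectors such that each of these subspaces is spanned by the basis vectors it contains. Put $\nu_i=\nu(n_i)$, $p=\max\nu_i$ and
$$G_s:=\{(s^{-\nu_i}\langle n_i,d\rangle)_{i=1}^m:d\in D\cap\bar N_s\}.$$
These compact sets are uniformly bounded for small $s$. Each function $s\mapsto d(y,G_s)$ is semialgebraic and bounded, so it has a limit at $0$. Hence $G_s$ converges in the Hausdorff metric to a compact set $G_0$. From $D\cap\bar N_{ts}\subseteq D\cap\bar N_s$ we obtain $\operatorname{diag}(t^{\nu_i})G_0\subseteq G_0$ for $0<t\le1$.

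We claim that $G_0$ spans $\mathbb R^m$. Let $z\perp G_0$. By the last inclusion, the part $z^\nu$ of $z$ supported on $\{i:\nu_i=\nu\}$ is orthogonal to $G_0$ for every $\nu$. If $z^\nu\ne0$, then $n=\sum z_i^\nu n_i$ has $\nu(n)=\nu$, by the choice of the basis. Then $\max_{G_0}|\langle z^\nu,\cdot\rangle|=c_n>0$, a contradiction. So $z=0$.

It follows that $w_n(s)\ge cs^p$ for all small $s$, uniformly over unit vectors $n$. Lemma 2.4(ii) now gives $h(r)\le Cr^{1/p}$.

Let $n$ be a basis vector with $\nu(n)=p$. If $\bar N_r(y)\subseteq D$ and $|y|$ is small, then $r\le w_n(2|y|)\le C|y|^p$. Hence $h(r)\asymp r^{1/p}$. If $p>1$, then (1) holds, and (2) holds for this $n$. □

## 3. Moduli of well-posedness for set optimization using coradiant sets

Consider the problem
$$(\mathbf{SOP})\qquad\min_{x\in M}F(x).$$
We call it *compact* if $M$ is a nonempty compact metric space and $F:M\rightrightarrows\mathbb R^m$ is upper semicontinuous with values in $\mathcal K$. Then all values lie in some $\mathcal K_R$, and
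$$x_k\to x\quad\Longrightarrow\quad\rho(F(x_k),F(x))\to0.\tag{3}$$
A point $\bar x$ is *$l$-minimal* if $F(x)\le^lF(\bar x)$ implies $F(\bar x)\le^lF(x)$. It is *strictly $l$-minimal* if $F(x)\le^lF(\bar x)$ implies $x=\bar x$.

**Definition 3.1.** A *modulus* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\psi(2r)\le C\psi(r)$.

(i) A point $\bar x\in M$ is *$\psi$-well-posed* if there is $c>0$ such that
$$\rho(F(\bar x),F(x))\ge c\,\psi\big(H(F(x),F(\bar x))\big)\qquad\forall x\in M.$$

(ii) The modulus $\psi$ is *attainable* if every compact problem has a $\psi$-well-posed point. The constant in (i) may depend on the problem and on the point.

(iii) The modulus $\psi$ is *densely attainable* if, for every $l$-minimal solution $x_0$ of every compact problem, there are $\psi$-well-posed points $x_k$ with $H(F(x_k),F(x_0))\to0$.

(iv) A function $\Phi:\mathcal K_R\to\mathbb R$ is *$\psi$-increasing* if there is $c>0$ such that $B\le^lA$ implies $\Phi(B)+c\,\psi(H(A,B))\le\Phi(A)$.

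Continuity and Lipschitz continuity on $\mathcal K_R$ refer to the pseudometric $H$.

**Remark 3.2.** A $\psi$-well-posed point $\bar x$ is $l$-minimal. Suppose that $x_k\in M$ and $F(x_k)\le^lF(\bar x)+d_k$ with $d_k\to0$, as for the LP-minimizing sequences of [7]. Then
$$\psi\big(H(F(x_k),F(\bar x))\big)\le C|d_k|.$$
The rate is measured in the image space because $F$ may be constant. If the problem is compact and $\bar x$ is strictly $l$-minimal, then (3) also gives $x_k\to\bar x$.

All our criteria are expressed through the function
$$\lambda(r):=\frac{\psi(r)h(r)}{r^{m+1}},\qquad0<r\le1,$$
and the conditions
$$\int_0^1\lambda(s)\frac{ds}s<\infty,\tag{I}$$
$$\sup_{0<r<1}\int_{r^2}^r\lambda(s)\frac{ds}s<\infty.\tag{W}$$

**Remark 3.3.** We have $\lambda(r)\asymp\lambda(s)$ when $r\asymp s$. Hence (I) implies (W), and (W) implies that $\lambda$ is bounded. For any fixed $\Lambda>1$, condition (I) is equivalent to $\sum_j\lambda(\Lambda^{-j})<\infty$. Condition (W) is equivalent to the boundedness in $i$ of $\sum_{i\le j\le2i}\lambda(\Lambda^{-j})$, and also to that of $\sum_{i\le j\le3i/2}\lambda(\Lambda^{-j})$.

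## 4. Scalarization of set optimization by averaged distances

Fix $R\ge1$ and put $Q=\bar N_{R+1}$. For $A\in\mathcal K_R$ and $0<r\le1$, define
$$V_r(A):=\int_Q\min\{u_A(y),r\}\,dy,\qquad V_0(A):=\operatorname{vol}(Q\setminus(A+D)).$$
Thus $V_r$ averages the truncated scalarization of [7] over one-point reference sets. The function $V_0$ is a form of the hypervolume indicator, see [14]. Integrals of truncated distance functions also appear in Baddeley's metric [15].

**Lemma 4.1.** *Let $A,B\in\mathcal K_R$, $\delta=\rho(A,B)$, $g=\rho(B,A)$ and $0<r\le1$. Then*

(i) *$\operatorname{vol}\{y\in Q:0<u_B(y)\le t\}\le Ch(t)$ for $t>0$;*

(ii) *$V_r(B)-V_r(A\cup B)\le C\min\{\delta,r\}\,h(\max\{\delta,r\})$;*

(iii) *$V_r(A)-V_r(A\cup B)\ge c\min\{g,r\}^{m+1}$.*

*Proof.* (i) We may assume $h(t)<1$. Choose $z$ with $\bar N_t(z)\subseteq D$ and $|z|=h(t)$, and let $U=B+D$. Then $U\subseteq\{u_B\le t\}\subseteq U-z$. So the volume in question is at most
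$$\operatorname{vol}((Q+z)\cap U)-\operatorname{vol}(Q\cap U)\le\operatorname{vol}((Q+z)\setminus Q)\le C|z|.$$

(ii) By Lemma 2.2, $u_{A\cup B}=\min\{u_A,u_B\}\ge u_B-\delta$. The two integrands therefore differ by at most $\min\{\delta,r\}$, and they differ only where $0<u_B\le r+\delta$. Apply (i) and Lemma 2.4(i).

(iii) Let $t=\min\{g,r\}$ and choose $b\in B$ with $u_A(b)=g$. On $\bar N_{t/4}(b)\subseteq Q$ we have $u_A\ge3t/4$ and $u_{A\cup B}\le t/4$. Elsewhere $u_{A\cup B}\le u_A$. □

**Proposition 4.2.** *Assume one of the following conditions:*

(a) *(I) holds;*

(b) *$\psi(r)\le Cr^{m+1}$ on $(0,1]$;*

(c) *$D$ is conical and $\psi(r)\le Cr^m$ on $(0,1]$;*

(d) *$D$ satisfies (1), and (W) holds.*

*Put $L\equiv1$ in cases (a)–(c), and $L(t)=\log(3+1/t)$ in case (d). Then there is a bounded function $\Phi:\mathcal K_R\to\mathbb R$ such that, with $\delta=\rho(A,B)$ and $g=\rho(B,A)$,*
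$$\Phi(B)-\Phi(A)\le C\delta L(\delta)-c\,\psi(g)L(g)\qquad\forall A,B\in\mathcal K_R.\tag{4}$$
*The two products are read as $0$ when $\delta=0$ or $g=0$, respectively. In particular, $\Phi$ is continuous and $\psi$-increasing, and it is Lipschitz in cases (a)–(c).*

*Proof.* It suffices to show that
$$\Phi(B)-\Phi(A\cup B)\le C\delta L(\delta),\qquad\Phi(A)-\Phi(A\cup B)\ge c\,\psi(g)L(g).\tag{5}$$
Since $g\le2R$, the number $g':=\min\{g,1\}$ satisfies $g'\asymp g$.

In case (b), take $\Phi=V_1$ and apply Lemma 4.1.

In case (c), take $\Phi=V_0$. The first inequality in (5) follows from Lemma 4.1(i). Choose $b\in B$ with $u_A(b)=g$. Since $D$ is conical, $D\cap\bar N_{g'/2}$ contains a ball of radius $cg'$. For $g>0$, its translate by $b$ lies in $Q\cap(B+D)$ and misses $A+D$. This gives the second inequality.

In the remaining cases let $t_j=2^{-j}$. Put $\beta_j=1$ in case (a) and $\beta_j=j+1$ in case (d), and define
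$$\Phi:=\sum_{j\ge0}\beta_j\frac{\psi(t_j)}{t_j^{m+1}}V_{t_j}=\sum_{j\ge0}\frac{\beta_j\lambda(t_j)}{h(t_j)}V_{t_j}.$$
We have $V_{t_j}\le Ct_j$ and $t_j/h(t_j)\le1$. In case (d) we also have $t_j/h(t_j)\le Ct_j^\gamma$. So the series converges uniformly. The second inequality in (5) follows from Lemma 4.1(iii), by keeping only the term with $t_j\le g'<2t_j$.

For the first inequality we may assume $0<\delta\le1$, because $\Phi$ is bounded. Choose $J$ with $t_{J+1}<\delta\le t_J$. By Lemma 4.1(ii),
$$\Phi(B)-\Phi(A\cup B)\le C\delta\Big(\sum_{j\le J}\beta_j\lambda(t_j)+\sum_{j>J}\beta_j\lambda(t_j)\frac{t_jh(\delta)}{\delta h(t_j)}\Big).$$
The last fraction is at most $1$ by Lemma 2.4(i), which settles case (a).

In case (d), split the first sum into blocks $2^k\le j<2^{k+1}$. By Remark 3.3 each block contributes at most $C2^k$, so the sum is at most $C(J+1)$. By (1), the second sum is at most
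$$C\sum_{j>J}(j+1)2^{-\gamma(j-J)}\le C(J+1).$$
Finally, $J+1\asymp L(\delta)$. □

For $B\in\mathcal K$ and $k\ge0$, consider the scalar problem
$$(\mathbf{OP}_{B,k})\qquad\min_{x\in M}\ \Phi(F(x))+k\,\rho(B,F(x)).$$
Adding a strictly monotone term to a reference-point scalarization is the idea of the augmented Tchebycheff method [16].

**Theorem 4.3.** *Under the assumptions of Proposition 4.2, let (SOP) be compact with values in $\mathcal K_R$.*

(i) *$(\mathbf{OP}_{B,k})$ has a solution. Every solution is $\psi$-well-posed, with a constant depending only on $D,\psi,R$ and $k$.*

(ii) *Let $x_0$ be $l$-minimal, and let $x_k$ solve $(\mathbf{OP}_{F(x_0),k})$. Then $H(F(x_k),F(x_0))\to0$ as $k\to\infty$. If $x_0$ is strictly $l$-minimal, then $x_k\to x_0$.*

*Proof.* (i) By (3), (4) and Lemma 2.2, the objective is lower semicontinuous. So it has a minimizer $\bar x$. For $x\in M$, put $\delta=\rho(F(\bar x),F(x))$ and $g=\rho(F(x),F(\bar x))$. Minimality and Lemma 2.2 give
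$$0\le\Phi(F(x))-\Phi(F(\bar x))+k\delta.$$
Hence (4) yields $\psi(g)L(g)\le C(1+k)\delta L(\delta)$.

We claim that $\delta\ge c\psi(g)$, where $c$ may now depend on $k$. This is immediate if $L\equiv1$ or $g=0$. Otherwise write $\delta=\theta\psi(g)$ with $\theta>0$. By doubling, $\psi$ is bounded below by a multiple of a power on $(0,2R]$. Therefore
$$L(\delta)\le L(\theta)+L(\psi(g))\le CL(\theta)L(g).$$
Thus $1\le C(1+k)\theta L(\theta)$, which bounds $\theta$ away from $0$.

In each of the cases (a)–(d), $\lambda$ is bounded, so $\psi(\delta)\le C\delta$. Hence $\delta\ge c\psi(\max\{\delta,g\})$.

(ii) Comparing $x_k$ with $x_0$ gives $\rho(F(x_0),F(x_k))\le C/k$. Let $x^*$ be the limit of a subsequence. By (3) and Lemma 2.2, $F(x^*)\le^lF(x_0)$. Minimality then gives $\rho(F(x^*),F(x_0))=0$. Along the subsequence,
$$\rho(F(x_k),F(x_0))\le\rho(F(x_k),F(x^*))\to0.$$
Both assertions follow from the compactness of $M$. □

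## 5. Set optimization problems without $\psi$-well-posed solutions

Fix a modulus $\psi$, and fix $e,c_0,s_0$ as in Lemma 2.4(iii). Let $0<\varepsilon\le s_0/3$. Then
$$y,y'\in\bar N_\varepsilon,\quad d\in D,\quad|y-y'-d|\le\varepsilon\quad\Longrightarrow\quad|d|\le s_0,\quad\langle e,d\rangle\ge c_0|d|.\tag{6}$$
The counterexamples are built from long sequences of gains that a small loss can undo.

**Definition 5.1.** A *round* from $A$ to $A'$ of cost $\tau>0$ is a finite chain $A=A_0\subseteq A_1\subseteq\dots\subseteq A_\nu$ in $\mathcal K$ such that
$$g_l:=\rho(A_l,A_{l-1})>0\quad(1\le l\le\nu),\qquad\rho(A_\nu,A')\le\tau.$$
Its *yield* is $\sum_l\psi(g_l)$.

A *circuit in $\bar N_\varepsilon$* is a finite cyclic sequence of rounds in $\mathcal K_\varepsilon$ with a common cost $\tau\le\varepsilon$, each leading to the first set of the next. It is a *$k$-circuit* if every round has yield at least $k\tau$.

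**Lemma 5.2.** *Suppose that $\bar N_\varepsilon$ contains a $k$-circuit for every $k$ and every $\varepsilon\in(0,s_0/3]$. Then some Hausdorff continuous map $F$ from a Cantor set to $\mathcal K$ has no $\psi$-well-posed point.*

*Proof.* We first run two copies of a $k$-circuit out of phase. Suppose that one copy is about to climb a chain with gains $g_1,\dots,g_\nu$. Suppose that the other is at the top of a chain, and that its next round starts at $A'$. Put
$$\theta_l=\sum_{i\le l}\psi(g_i)\Big/\sum_{i\le\nu}\psi(g_i),\qquad\theta_0=0.$$
At step $l$, the first copy takes its $l$-th step and the second becomes $A'+\bar N_{(1-\theta_l)\tau}$. The first has gain $g_l$ and no loss. The second has loss at most
$$(\theta_l-\theta_{l-1})\tau\le\psi(g_l)/k.$$
After $\nu$ steps the two copies exchange roles. We obtain a periodic sequence of pairs in $\mathcal K_{2\varepsilon}$ such that, at every step,
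$$\text{one component has a gain }g>0,\text{ and both have loss at most }\psi(g)/k.\tag{7}$$

Choose a unit vector $v\perp e$. For $l\ge1$ put $z_l=2^{-l-1}s_0v$ and $\varepsilon_l=c_0|z_l|/32$. Put also $z_\infty=0$ and $\varepsilon_\infty=0$. We claim that
$$d\big(y,\bar N_{\varepsilon_{l'}}(z_{l'})+D\big)\ge2\varepsilon_l\qquad\text{for }y\in\bar N_{\varepsilon_l}(z_l),\quad l<\infty,\quad l'\ne l.\tag{8}$$
Otherwise, with $\Delta=|z_l-z_{l'}|$, some $d\in D$ satisfies
$$|d-(z_l-z_{l'})|\le3\varepsilon_l+\varepsilon_{l'}\le c_0\Delta/4.$$
Then $3\Delta/4\le|d|\le s_0$ and $\langle e,d\rangle\le c_0\Delta/4$. This contradicts Lemma 2.4(iii).

For each $k\ge1$, take a sequence $(A^k_i,B^k_i)_{i\in M_k}$ of pairs in $\mathcal K_{\varepsilon_{2k}}$ satisfying (7), indexed by a finite cyclic group $M_k$. On the Cantor set $M=\prod_kM_k$ define
$$F(x):=\{0\}\cup\bigcup_{k\ge1}\big((z_{2k-1}+A^k_{x_k})\cup(z_{2k}+B^k_{x_k})\big).$$
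This map has compact values and is Hausdorff continuous.

Given $\bar x$ and $k$, obtain $x$ by advancing the $k$-th coordinate of $\bar x$ by one step. With $g$ as in (7), we have $\rho(F(\bar x),F(x))\le\psi(g)/k$. Since $g\le2\varepsilon_{2k}$, (8) gives $\rho(F(x),F(\bar x))\ge g>0$. As $k$ is arbitrary, $\bar x$ is not $\psi$-well-posed. □

**Lemma 5.3.** *Let $A\in\mathcal K_\varepsilon$, $b_1,\dots,b_\nu\in\bar N_\varepsilon$ and $\varrho_1,\dots,\varrho_\nu\in(0,\varepsilon]$. Suppose that $u_A(b_l)\ge\varrho_l$ and $|b_l-b_{l'}|\ge2\varrho_l/c_0$ for $l'\ne l$. If the points are added to $A$ in nonincreasing order of $\langle e,b_l\rangle$, then adding $b_l$ has gain at least $\varrho_l$.*

*Proof.* Suppose that $b_{l'}$ precedes $b_l$ and that $|b_l-b_{l'}-d|<\varrho_l$ for some $d\in D$. By (6), $c_0|d|\le\langle e,d\rangle<\varrho_l$. Hence $|b_l-b_{l'}|<2\varrho_l/c_0$, a contradiction. □

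**Proposition 5.4.** *There is $c>0$ such that $\bar N_\varepsilon$ contains a $c\lambda(r)$-circuit for all small $r>0$.*

*Proof.* Put $s=h(r)/(3m)$ and take $n$ from Lemma 2.4(ii).

Suppose first that $c_0s\ge22r$. Let $Z$ be a maximal $(12+2/c_0)r$-separated subset of
$$\{y\in\bar N_{\varepsilon/2}:0\le\langle e,y\rangle\le c_0s/2\}.$$
Comparing volumes gives $\#Z\ge ch(r)r^{-m}$. For $y\in Z$, choose $a_y\in y+[0,4r]n$ with $\langle n,a_y\rangle\in4r\mathbb Z$, and put $b_y=a_y+2rn$. Let $A=\{a_y:y\in Z\}$.

If $|b_y-a_{y'}-d|<r$ with $d\in D$, then (6) gives $c_0|d|\le c_0s/2+11r\le c_0s$. So $|\langle n,d\rangle|\le r$. This is impossible, because $|\langle n,b_y-a_{y'}\rangle|\ge2r$. Hence $u_A(b_y)\ge r$.

If $c_0s<22r$, let $Z$ instead be a maximal subset of $e^\perp\cap\bar N_{\varepsilon/2}$ with the same separation. Put $A=Z$ and $b_y=y-2re$. Again $\#Z\ge cr^{1-m}\ge ch(r)r^{-m}$, and (6) gives $u_A(b_y)\ge r$.

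In both cases Lemma 5.3 produces a round from $A$ to $A$ of cost $2r$. Its yield is at least $ch(r)r^{-m}\psi(r)=cr\lambda(r)$. □

For a cuspidal set, many scales can contribute to the yield while their losses do not add up. We use the epigraph of a moving graph in which notches open and are then filled. Before notches of a finer scale are inserted, the graph is turned into a staircase. The new notches are placed only on its horizontal parts.

For the rest of this section, let $D$ be cuspidal, with $n$ as in (2). By (1), $h(r)/r\to\infty$ as $r\downarrow0$. So (2) forces $W\subseteq n^\perp$, and we choose $e\perp n$. Use orthonormal coordinates
$$y=(\xi,w,\zeta)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R,\qquad\xi=\langle n,y\rangle,\quad\zeta=\langle e,y\rangle.$$
By (2) and Lemma 2.4(iii), there is $c_1\in(0,1]$ such that
$$\zeta(d)\ge c_1h(|\xi(d)|)\qquad\forall d\in D\cap\bar N_{s_0}.\tag{9}$$
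For an integer $\Lambda\ge100$ put
$$\kappa=\frac{c_1}{2\Lambda},\qquad r_j=\Lambda^{-j},\qquad\eta_j=\kappa h(r_j),\qquad\sigma_j=\eta_j/r_j.$$
By (1), we can fix $\Lambda$ so large that
$$\eta_{j-1}\ge100\,\eta_j,\qquad\sigma_j\ge100\,\sigma_{j-1}\qquad(j\ge1).\tag{10}$$

Let $1\le i\le N$ and $I=[0,2r_i]$. For $i\le j\le N$, divide $I\times\mathbb R$ into *$j$-cells*
$$[\xi_0-r_j,\xi_0+r_j]\times[t_0,t_0+r_j],\qquad\xi_0\in(2\mathbb Z+1)r_j,\quad t_0\in r_j\mathbb Z.$$
The first factor is the *base* of the cell, and the cell *ends* at time $t_0+r_j$.

**Lemma 5.5.** *For $i\le j\le N$ there are functions $f_j:I\times\mathbb R\to\mathbb R$ and collections of $j$-cells, called active, all $r_i$-periodic in time, with the following properties.*

(i) *$f_j$ is $\sigma_j$-Lipschitz in $\xi$. It is $\sigma_j$-Lipschitz in $t$ on each interval $[t_0,t_0+r_j)$ with $t_0\in r_j\mathbb Z$. It takes a single value on $\{0,2r_i\}\times\mathbb R$.*

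(ii) *$0\le f_i\le\eta_i$ and $|f_N-f_j|\le0.03\,\eta_j$.*

(iii) *For $s\le t$ and $\xi\in I$ there is $\xi'\in I$ with $|\xi'-\xi|\le t-s$ and $f_j(\xi',t)\le f_j(\xi,s)$.*

(iv) *At least half of the $j$-cells in a period are active. If $j>i$, no active $j$-cell ends at a time in $r_{j-1}\mathbb Z$.*

(v) *For each active $j$-cell there is $\zeta_0\in\mathbb R$ such that, on the cell,*
$$f_j(\xi,t)=\zeta_0+\sigma_j(t-t_0-|\xi-\xi_0|)_+\quad(t<t_0+r_j),\qquad f_j(\xi,t_0+r_j)=\zeta_0.$$

*Proof.* At stage $j$ we first define a function $\varphi_j$ that is constant on each active $j$-cell. We then obtain $f_j$ by adding the tent $\sigma_j(t-t_0-|\xi-\xi_0|)_+$ on each active cell, for $t_0\le t<t_0+r_j$. A tent vanishes at $t=t_0$ and at the endpoints of its base. In particular, (v) holds.

Put $\varphi_i=0$, and let all $i$-cells be active.

For $j>i$, let $q$ be the continuous function that vanishes on $[0,0.99\eta_j]$, is affine on $[0.99\eta_j,\eta_j]$, and satisfies $q(\zeta+\eta_j)=q(\zeta)+\eta_j$. Each shift $q_\theta(\zeta)=q(\zeta-\theta)+\theta$ is nondecreasing and $100$-Lipschitz, and $|q_\theta(\zeta)-\zeta|\le\eta_j$.

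Consider a $j$-cell that does not end in $r_{j-1}\mathbb Z$. Such cells form a proportion $1-1/\Lambda$ of all $j$-cells. By (i) at stage $j-1$ and by (10), the oscillation of $f_{j-1}$ on the cell is at most $3r_j\sigma_{j-1}\le0.03\eta_j$. If $\theta$ is uniform in $[0,\eta_j]$, then $q_\theta\circ f_{j-1}$ is constant on the cell with probability at least $0.96$. So, for some $\theta$, at least half of all $j$-cells in a period have both properties. Declare these cells active, and put $\varphi_j=q_\theta\circ f_{j-1}$. This gives (iv).

By (10), $\varphi_j$ has the Lipschitz bounds in (i). Tents are added only where $\varphi_j$ is constant, so (i) holds for $f_j$. Moreover $|f_j-f_{j-1}|\le2\eta_j$, and summing gives (ii).

Since $q_\theta$ is nondecreasing, $\varphi_j$ satisfies (iii). By concatenation, it suffices to check (iii) for $f_j$ when $t_0\le s<t\le t_0+r_j$. If $t=t_0+r_j$, use $f_j(\cdot,t)=\varphi_j(\cdot,t)$ and $f_j\ge\varphi_j$. If $t<t_0+r_j$, there are two cases.

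- The point $\xi$ lies in the base of an active cell of this time strip. Move it away from $\xi_0$ by $t-s$, stopping at the endpoint of the base if it is reached. The value of the tent does not increase.
- The point $\xi$ lies in no such base. Take the point $\xi'$ given by (iii) for $\varphi_j$. If $\xi'$ lies in an active base, replace it by the endpoint of that base between $\xi$ and $\xi'$. This does not change $\varphi_j(\xi',t)$, and now $f_j(\xi',t)=\varphi_j(\xi',t)$.

This proves (iii). □

**Proposition 5.6.** *There are $c>0$ and $i_0$ with the following property. Let $i_0\le i\le N$ and $S=\sum_{j=i}^N\lambda(r_j)$. Then $\bar N_\varepsilon$ contains a circuit of some cost $\tau$ whose rounds have mean yield at least $cS\tau$. If $N\le3i/2$, it contains a $cS$-circuit.*

*Proof.* Put $\tau=r_N/4$ and $K=r_i/\tau\in\mathbb N$. For large $i$, choose an integer $P$ with $\varepsilon/4\le2Pr_i\le\varepsilon/2$. If $N\le3i/2$, then
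$$2Kr_i=8\Lambda^{N-2i}\le\varepsilon/4$$
for large $i$. In that case we choose $P$ divisible by $K$.

*The sets.* Place $P$ copies of $f_N$ side by side, with shifted times:
$$f^t(2lr_i+\xi):=f_N(\xi,t+l\tau),\qquad\xi\in I,\quad0\le l<P.$$
By Lemma 5.5(i), this is well defined, and the same operation applied to $f_j$ gives a $\sigma_j$-Lipschitz function. We claim that
$$|f^t(\xi)-f^t(\xi')|\le c_1h(|\xi-\xi'|).\tag{11}$$
Let $r=|\xi-\xi'|$. By Lemmas 2.4(i) and 5.5(ii), the left side is at most

- $\sigma_Nr\le\kappa h(r)$, if $r\le r_N$;
- $\sigma_jr_j+0.06\eta_j\le2\eta_j\le2\kappa\Lambda h(r)$, if $r_{j+1}\le r\le r_j$ with $i\le j<N$;
- $2\eta_i\le2\kappa h(r)$, if $r\ge r_i$.

This proves (11). For large $i$ we have $|f^t|\le\varepsilon/2$. Define
$$E_t:=\{(\xi,w,\zeta):0\le\xi\le2Pr_i,\ |w|\le\varepsilon/2,\ f^t(\xi)\le\zeta\le\varepsilon/2\}\in\mathcal K_\varepsilon.$$
Then $E_{t+K\tau}=E_t$. Lemma 5.5(iii) gives $\rho(E_t,E_{t+\tau})\le\tau$.

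*The rounds.* Fix $t\in\tau\mathbb Z$. For each copy $l$, consider every active cell that ends at time $t+(l+1)\tau$. Let it be a $j$-cell with level $\zeta_0$, and let $\xi_0$ now denote the centre of its translated base. Since $\tau\le r_j/4$, Lemma 5.5(ii) and (v) give
$$f^t(\xi)\ge\zeta_0+0.47\eta_j\quad(|\xi-\xi_0|\le r_j/4),\qquad f^{t+\tau}(\xi_0)\le\zeta_0+0.03\eta_j.\tag{12}$$
Select a maximal $r_j$-separated subset of
$$\{\xi_0\}\times\{|w|\le\varepsilon/2\}\times[\zeta_0+0.1\eta_j,\ \zeta_0+0.4\eta_j].$$
It has at least $ch(r_j)r_j^{1-m}$ points. By (12), all of them lie in $E_{t+\tau}$.

Put $c_2=\min\{c_0/2,\kappa/20\}$. Each selected point $b$ satisfies $u_{E_t}(b)\ge c_2r_j$. Indeed, suppose that $|b-y-d|<c_2r_j$ with $y\in E_t$ and $d\in D$. Then $|\xi(y+d)-\xi_0|\le r_j/4$, and (6), (9), (11) and (12) give
$$\zeta(y+d)\ge f^t(\xi(y))+c_1h(|\xi(d)|)\ge f^t(\xi(y+d))\ge\zeta_0+0.47\eta_j.$$
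But $c_2r_j\le\eta_j/20$, so $\zeta(y+d)\le\zeta_0+0.45\eta_j$, a contradiction.

By Lemma 5.5(iv), active cells that end at the same time have the same index $j$. So all the translated bases under consideration have disjoint interiors. Hence a point selected from a $j$-cell is at distance at least $r_j$ from every other selected point. Lemma 5.3 now gives a round from $E_t$ to $E_{t+\tau}$ of cost $\tau$. Each $j$-cell under consideration contributes at least $ch(r_j)r_j^{1-m}\psi(r_j)$ to its yield.

*The yield.* The rounds with $t=0,\tau,\dots,(K-1)\tau$ form a circuit. In one period, each copy has at least $\frac12(r_i/r_j)^2$ active $j$-cells. So it contributes at least
$$c\sum_{j=i}^N(r_i/r_j)^2\,h(r_j)r_j^{1-m}\psi(r_j)=cr_i^2S.$$
The mean yield is therefore at least
$$(P/K)\,cr_i^2S=cPr_iS\tau\ge cS\tau.$$
If $K$ divides $P$, then in every round the times of the copies run $P/K$ times through all residues of $\tau\mathbb Z$ modulo $r_i$. The same lower bound then holds for each round. □

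## 6. Optimal well-posedness of set optimization using coradiant sets

Recall that $m\ge2$, and that $D\subseteq\mathbb R^m$ is closed and coradiant with $D+D\subseteq D$ and $D\cap(-D)=\{0\}$. Put
$$a:=\liminf_{r\downarrow0}\frac{\log h(r)}{\log r}\in[0,1].$$

**Theorem 6.1.** *For every such $D$ and every modulus $\psi$, the following statements hold.*

(i) *If (I) holds or $\psi(r)=r^{m+1}$, then $\psi$ is attainable and densely attainable.*

(ii) *If $\psi$ is attainable, then $\lambda$ is bounded.*

(iii) *The modulus $r^q$ is attainable and densely attainable for $q>m+1-a$. It is not attainable for $0<q<m+1-a$.*

*Proof.* Part (i) is Theorem 4.3 in cases (a) and (b). If $\lambda$ is unbounded, Proposition 5.4 verifies the hypothesis of Lemma 5.2, which proves (ii).

For each $\theta>0$ we have $h(r)\le r^{a-\theta}$ for all small $r$, and $h(r)\ge r^{a+\theta}$ along a sequence $r\downarrow0$. So (iii) follows from (i) and (ii). □

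**Theorem 6.2.** *If $D$ is conical, then $\psi$ is attainable iff $\psi(r)=O(r^m)$ as $r\downarrow0$. If $D$ is flat, then $\psi$ is attainable iff $\psi(r)=O(r^{m+1})$. In both cases an attainable modulus $\psi$ is densely attainable, and each $\mathcal K_R$ carries a Lipschitz $\psi$-increasing function.*

*Proof.* Necessity is Theorem 6.1(ii). The remaining assertions follow from Proposition 4.2(b), (c) and Theorem 4.3. □

**Theorem 6.3.** *Let $D$ be cuspidal and let $\psi$ be a modulus. The following statements are equivalent.*

(i) *$\psi$ is attainable.*

(ii) *$\psi$ is densely attainable.*

(iii) *For every $R\ge1$ there is a continuous function $\Phi:\mathcal K_R\to\mathbb R$ such that, for every compact problem with values in $\mathcal K_R$, the set $\operatorname{argmin}(\Phi\circ F,M)$ is nonempty and consists of $\psi$-well-posed points.*

(iv) *Condition (W) holds.*

*If these statements fail, there is a Hausdorff continuous compact-valued problem on a Cantor set with no $\psi$-well-posed point.*

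*Proof.* By Proposition 4.2(d) and Theorem 4.3, (iv) implies (ii) and (iii). Clearly (iii) implies (i). Every compact problem has an $l$-minimal solution by Theorem 6.1(i), so (ii) also implies (i).

Suppose that (W) fails. By Remark 3.3, the sums $\sum_{i\le j\le3i/2}\lambda(r_j)$ are unbounded as $i\to\infty$. Proposition 5.6 then gives a $k$-circuit in $\bar N_\varepsilon$ for every $k$ and every $\varepsilon\in(0,s_0/3]$. Lemma 5.2 supplies the asserted problem, so (i) fails. □

**Theorem 6.4.** *Let $D$ be cuspidal, let $\psi$ be a modulus and let $R\ge1$. There is a Lipschitz $\psi$-increasing function on $\mathcal K_R$ iff (I) holds.*

*Proof.* Sufficiency is Proposition 4.2(a). Conversely, let $\Phi$ be such a function. For $A,B\in\mathcal K_R$,
$$\Phi(B)-\Phi(A)\le\Phi(B)-\Phi(A\cup B)\le CH(B,A\cup B)=C\rho(A,B).$$
So a round from $A$ to $A'$ with cost $\tau$ and yield $Y$ satisfies $\Phi(A')-\Phi(A)\le C\tau-cY$. Summing around a circuit shows that its mean yield is at most $C\tau$. By Proposition 5.6, the sums $\sum_{j=i_0}^N\lambda(r_j)$ are bounded independently of $N$. This is (I). □

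By Proposition 2.6, Theorems 6.2 and 6.3 characterize the attainable moduli of every semialgebraic $D$. They have the following consequence.

**Corollary 6.5.** *Let $D$ be semialgebraic, and put*
$$\psi_D(r):=\begin{cases}r^m,&a=1,\\[2pt] r^{m+1-a}/\log(3+1/r),&0<a<1,\\[2pt] r^{m+1},&a=0.\end{cases}$$
*Then $\psi_D$ is attainable and densely attainable. No modulus $\psi$ with $\psi(r)/\psi_D(r)\to\infty$ as $r\downarrow0$ is attainable. For $R\ge1$, a Lipschitz $\psi_D$-increasing function on $\mathcal K_R$ exists iff $a\in\{0,1\}$.*

*Proof.* For $a\in\{0,1\}$, apply Theorem 6.2. For $0<a<1$, the modulus $\psi_D$ has $\lambda(s)\asymp1/\log(1/s)$ near $0$. Moreover,
$$\int_{r^2}^r\frac{ds}{s\log(1/s)}=\log2,$$
while the integral over $(0,1/2]$ diverges. Apply Theorems 6.3 and 6.4. □

**Remark 6.6.** Suppose that $D$ is neither conical, flat nor cuspidal. Theorem 6.1 still gives the critical order, but we do not close the gap between condition (I) and the boundedness of $\lambda$.

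The final example shows that every critical order in $[m,m+1]$ occurs among the ordering sets of [7].

**Example 6.7.** For $p\ge1$, let
$$D_p:=\{(y,t)\in\mathbb R^{m-1}\times[0,\infty):|y|\le\min\{t,t^p\}\}.$$
This set is closed, solid and pointed. The function $\min\{t,t^p\}/t$ is nondecreasing, so $D_p$ is coradiant and $D_p+D_p\subseteq D_p$.

For $r\le1$, the ball of radius $r$ centred at $(0,r+r^{1/p})$ lies in $D_p$. Conversely, the centre of any ball of radius $r$ in $D_p$ has last coordinate at least $r^{1/p}$. Hence $h(r)\asymp r^{1/p}$. For $p>1$, condition (2) holds with any unit vector $n\in\mathbb R^{m-1}\times\{0\}$.

(i) For the cone $D_1$, the critical order is $m$, and $r^m$ is attainable.

(ii) For $1<p<\infty$ and $\beta\ge0$, let $\psi(r)=r^{m+1-1/p}/\log^\beta(3+1/r)$. By Theorem 6.3, $\psi$ is attainable iff $\beta\ge1$. By Theorem 6.4, a Lipschitz $\psi$-increasing scalarization exists iff $\beta>1$.

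(iii) The set $\{0\}\cup\{(y,t)\in D_1:t\ge1\}$ is flat. Its critical order is $m+1$, and $r^{m+1}$ is attainable.
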